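# A Short Proof of Continuity of the Solution Set for Parametric Weak Vector Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the continuity theorems of Preechasilp and Wangkeeree (2015) for parametric weak vector equilibrium problems. The bifunction is continuous, and at the reference parameter it is monotone and strictly cone-convex in its second variable. The constraint mapping is continuous at that parameter and has a nonempty compact convex value there. One covering argument yields both upper and lower semicontinuity, and the original convexlikeness hypothesis is not needed. We state explicitly a solvability condition on the scalarized problems, which the original proof uses tacitly. An example shows that the printed theorems are false without it.

## 1. Introduction

Vector optimization problems and vector variational inequalities are special cases of the vector equilibrium problem. A basic stability question is whether its solution set depends continuously on a parameter.

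The usual approach is linear scalarization. In 2005, Cheng and Zhu [1] used it for weak vector variational inequalities. In 2008, Gong [2] treated weak vector equilibrium problems whose scalarized solution sets are singletons; see also Xu and Li [3] and Chen, Li, and Teo [4]. In 2014, Peng and Chang [5] required strict monotonicity only at the reference parameter. In 2015, Preechasilp and Wangkeeree [6] replaced strict monotonicity by monotonicity and strict convexity, so as to include vector optimization. Their main results are the continuity of the scalarized solution mappings [6, Theorem 8] and of the full solution mapping [6, Theorem 16].

The proof in [6] has separate net arguments for upper and lower semicontinuity. It also quotes a scalarization lemma, applied at every parameter, and a theorem on unions of lower semicontinuous mappings. We show that upper semicontinuity does nearly all the work. At the reference parameter, each solution is the *only* solution of some scalarized problem. Upper semicontinuity then forces the solutions of the perturbed scalarized problems to stay close to it. The only result we quote in the proof is the Hahn–Banach theorem.

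The statements in [6] need one correction. That paper assumes that the vector problems have solutions, but its proof selects solutions of the *scalarized* problems, and these may not exist. We record what is needed as condition $(E_\xi)$. It is equivalent to the conclusion of [6, Theorem 8], so we recover that theorem in every case in which it is true, together with everything deduced from it about the full solution mapping.

The individual ingredients have precedents. The covering argument is of the kind used for Berge's maximum theorem [7]; see Anh and Khanh [8] for upper semicontinuity in equilibrium problems. Passing from upper semicontinuity and uniqueness to continuity is classical [9], and appears, for example, in the proof of [10, Theorem 3.1]. The separation step is the standard one behind scalarization [11], and a midpoint test already occurs in [6]. The contribution here is the shorter route, the removal of convexlikeness, and the correction.

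Section 2 fixes notation. Section 3 contains the proof and the counterexample. Section 4 treats vector optimization.

## 2. Preliminaries

Let $X$ and $Y$ be real Hausdorff topological vector spaces, $M$ a topological space, and $\mu_0\in M$. Let $C\subset Y$ be a pointed closed convex cone with nonempty interior, and put
$$C^*=\{\xi\in Y^*:\xi(c)\ge0\ \ \forall c\in C\}.$$
Every $\xi\in C^*\setminus\{0\}$ is strictly positive on $\operatorname{int}C$. Indeed, let $c\in\operatorname{int}C$ and choose $v$ with $\xi(v)>0$. Then $c-tv\in C$ for small $t>0$, so $\xi(c)\ge t\xi(v)>0$.

Let $B\subset X$, $A:M\rightrightarrows B$, and $f:B\times B\times M\to Y$. The solution set of the parametric weak vector equilibrium problem and its scalarizations by $\xi\in C^*\setminus\{0\}$ are
$$S(\mu)=\{x\in A(\mu): f(x,y,\mu)\notin-\operatorname{int}C\ \ \forall y\in A(\mu)\},$$
$$S_\xi(\mu)=\{x\in A(\mu): \xi(f(x,y,\mu))\ge0\ \ \forall y\in A(\mu)\}.$$
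Since $\xi<0$ on $-\operatorname{int}C$, we have $S_\xi(\mu)\subset S(\mu)$.

**Definition 1.** A mapping $F:M\rightrightarrows X$ is *upper semicontinuous* (u.s.c.) at $\mu_0$ if every open set containing $F(\mu_0)$ contains $F(\mu)$ for all $\mu$ near $\mu_0$. It is *lower semicontinuous* (l.s.c.) at $\mu_0$ if every open set meeting $F(\mu_0)$ meets $F(\mu)$ for all $\mu$ near $\mu_0$. It is *continuous* at $\mu_0$ if it is both.

**Definition 2.** Let $K\subset X$ be convex. A bifunction $h:K\times K\to Y$ is *monotone* if $h(x,y)+h(y,x)\in-C$ for all $x,y\in K$. A function $g:K\to Y$ is *$C$-strictly convex* if
$$tg(x)+(1-t)g(y)-g(tx+(1-t)y)\in\operatorname{int}C\qquad(x\ne y,\ 0<t<1).$$

We use the following form of the Hahn–Banach theorem, which does not require local convexity.

**Lemma 3** (see [12, Theorem 3.4(a)]). *If $G\subset Y$ is nonempty, open, and convex, and $0\notin G$, then some $\xi\in Y^*$ is strictly positive on $G$.*

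## 3. Main Results

Write $K=A(\mu_0)$. The hypotheses of [6, Theorem 8] are:

- (i) $A$ is continuous at $\mu_0$, and $K$ is nonempty, compact, and convex;
- (ii) $f$ is continuous on $B\times B\times M$;
- (iii) $f(\cdot,\cdot,\mu_0)$ is monotone on $K$;
- (iv) $f(x,\cdot,\mu_0)$ is $C$-strictly convex on $K$ for each $x\in K$.

For $\xi\in C^*\setminus\{0\}$, the solvability condition is:

- $(E_\xi)$ if $S_\xi(\mu_0)\neq\emptyset$, then $S_\xi(\mu)\ne\emptyset$ for all $\mu$ near $\mu_0$.

The neighborhood may depend on $\xi$.

**Lemma 4.** *Under* (i) *and* (ii), *$S$ and every $S_\xi$ are u.s.c. at $\mu_0$.*

*Proof.* Each of these mappings has the form
$$T(\mu)=\{x\in A(\mu): f(x,y,\mu)\notin D\ \ \forall y\in A(\mu)\}$$
with $D$ open, namely $D=-\operatorname{int}C$ or $D=\{\xi<0\}$. Let $U\supset T(\mu_0)$ be open.

For $x\in K\setminus U$, choose $y\in K$ with $f(x,y,\mu_0)\in D$. By (ii), there are open sets $V_x\ni x$ and $W\ni y$ such that $f(\cdot,\cdot,\mu)$ maps $(V_x\cap B)\times(W\cap B)$ into $D$ for $\mu$ near $\mu_0$. Since $A(\mu)$ meets $W$ for $\mu$ near $\mu_0$, the set $T(\mu)$ misses $V_x$ for $\mu$ near $\mu_0$.

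Cover the compact set $K$ by $U$ and finitely many $V_x$. For $\mu$ near $\mu_0$, these sets also cover $A(\mu)$, and $T(\mu)$ misses each of the chosen $V_x$. Hence $T(\mu)\subset U$. ∎

**Theorem 5.** *Assume* (i)–(iv), *and let $\xi\in C^*\setminus\{0\}$. Then $S_\xi(\mu_0)$ has at most one point, and $S_\xi$ is continuous at $\mu_0$ if and only if $(E_\xi)$ holds.*

*Proof.* Put $\varphi=\xi\circ f(\cdot,\cdot,\mu_0)$. By (iii), $\varphi(x,y)\le-\varphi(y,x)$ on $K\times K$, and in particular $\varphi(x,x)\le0$. If $x\ne y$ both belonged to $S_\xi(\mu_0)$, then (iv) would give the contradiction
$$0\le2\varphi\Big(x,\frac{x+y}2\Big)<\varphi(x,x)+\varphi(x,y)\le-\varphi(y,x)\le0 .$$

So an open set $U$ that meets $S_\xi(\mu_0)$ contains it. By Lemma 4 and $(E_\xi)$, we then have $\emptyset\ne S_\xi(\mu)\subset U$ for $\mu$ near $\mu_0$. Thus $S_\xi$ is l.s.c. as well as u.s.c. Conversely, $(E_\xi)$ is the case $U=X$ of lower semicontinuity. ∎

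**Theorem 6.** *Assume* (i)–(iv), *and assume $(E_\xi)$ for every $\xi\in C^*\setminus\{0\}$. Then $S$ is continuous at $\mu_0$.*

*Proof.* By Lemma 4, only lower semicontinuity remains. Let $U$ be open and $x_0\in S(\mu_0)\cap U$. The open set $f(x_0,K,\mu_0)+\operatorname{int}C$ is convex by (iv), and it misses $0$ because $x_0\in S(\mu_0)$. Lemma 3 gives a nonzero $\xi\in Y^*$ with
$$\xi(f(x_0,y,\mu_0))+t\,\xi(c)>0\qquad(y\in K,\ c\in\operatorname{int}C,\ t>0).$$
Letting $t\to\infty$ shows that $\xi\ge0$ on $\operatorname{int}C$, and hence on its closure $C$. Letting $t\to0$ shows that $x_0\in S_\xi(\mu_0)$. By Theorem 5, $U$ meets $S_\xi(\mu)\subset S(\mu)$ for all $\mu$ near $\mu_0$. ∎

This completes the proof of the main results. The rest of the section compares them with [6].

**Remark 7.** Theorem 5 corresponds to [6, Theorem 8], and Theorem 6 to [6, Theorems 13 and 16]. The latter two also assume that $f(x,\cdot,\mu)$ is *$C$-convexlike* on $A(\mu)$ for all $\mu\in M$ and $x\in A(\mu)$. This means that for $y_1,y_2\in A(\mu)$ and $t\in[0,1]$ there is $y_3\in A(\mu)$ with
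$$tf(x,y_1,\mu)+(1-t)f(x,y_2,\mu)-f(x,y_3,\mu)\in C.$$
We do not need this hypothesis, because we separate only at $\mu_0$.

**Remark 8.** Condition $(E_\xi)$ enters [6] at inequality (14), where the points selected at the perturbed parameters are treated as solutions of the scalarized problems.

The condition holds for every $\xi$ in the usual existence setting. Suppose that, for $\mu$ near $\mu_0$, the set $A(\mu)$ is nonempty, compact, and convex, each $f(x,\cdot,\mu)$ is $C$-convex, and $f(x,x,\mu)\in C$. Then $\xi\circ f(\cdot,\cdot,\mu)$ is continuous, convex in its second variable, and nonnegative on the diagonal. Ky Fan's inequality [13] says that such a function is nonnegative on $\{x\}\times A(\mu)$ for some $x\in A(\mu)$.

The next example shows that the standing assumption $S(\mu)\ne\emptyset$ of [6] cannot replace $(E_\xi)$, even if $A$ is constant and $f(x,x,\mu)=0$.

**Example 9.** Let $X=\mathbb R$, $Y=\mathbb R^2$, $C=\mathbb R^2_+$, $M=[0,1/2]$, $\mu_0=0$, and $A(\mu)=B=[0,1]$. Put $g(x)=(x^2,(1-x)^2)$. Let $d=d(x,y,\mu)$ be the point of $[-\mu,\mu]$ nearest to $y-x$, and define
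$$f(x,y,\mu)=g(y-d)-g(x)-(|d|,0).$$
This function is continuous and $f(x,y,0)=g(y)-g(x)$, so (i)–(iv) hold.

To check convexlikeness, fix $x$ and $\mu$. As $y$ runs over $[0,1]$, the point $u=y-d$ runs over an interval. Each value $u$ is attained with $|d|=\mu$: this is automatic for $u\ne x$, and for $u=x$ we take whichever of $y=x\pm\mu$ lies in $[0,1]$. Given $y_1,y_2,t$, choose $y_3$ with $u_3=tu_1+(1-t)u_2$ and $|d_3|=\mu$. The required inclusion follows from the convexity of the coordinates of $g$ and from $|d_1|,|d_2|\le\mu$.

The first coordinate of $g$ increases on $[0,1]$ and the second decreases, so $S(0)=[0,1]$. Also $1\in S(\mu)$ for every $\mu$, because the second coordinate of $f(1,y,\mu)$ is nonnegative. However, if $\mu>0$ and $x<1-\mu$, then for small $\varepsilon>0$,
$$f(x,x+\mu+\varepsilon,\mu)=g(x+\varepsilon)-g(x)-(\mu,0)\in-\operatorname{int}C .$$
Hence $S(\mu)\subset[1-\mu,1]$ for $\mu>0$, and $S$ is not l.s.c. at $0$.

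For $\xi=(1,0)$ we have $S_\xi(0)=\{0\}$. For $\mu>0$ we have $S_\xi(\mu)=\emptyset$, since $\xi(f(x,x\pm\mu,\mu))=-\mu$. Thus Theorems 8, 13, and 16 of [6] fail as printed.

## 4. Vector Optimization Problem

Let $g:B\times M\to Y$ and take $f(x,y,\mu)=g(y,\mu)-g(x,\mu)$. Then $S(\mu)$ is the set of weakly efficient points of $g(\cdot,\mu)$ on $A(\mu)$, and $S_\xi(\mu)$ is the set of minimizers of $\xi\circ g(\cdot,\mu)$ there.

**Theorem 10.** *Suppose that* (i) *holds, $A(\mu)$ is compact for $\mu$ near $\mu_0$, $g$ is continuous, and $g(\cdot,\mu_0)$ is $C$-strictly convex on $K$. Then $S$ and every $S_\xi$ are continuous at $\mu_0$.*

*Proof.* Conditions (ii)–(iv) are immediate. For $\mu$ near $\mu_0$, the set $A(\mu)$ is compact, and it is nonempty by (i). So $\xi\circ g(\cdot,\mu)$ attains its minimum there, which gives $(E_\xi)$. Apply Theorems 5 and 6. ∎

This is [6, Theorem 17] without convexlikeness, provided the compactness hypothesis there is read as applying near $\mu_0$. Compactness at $\mu_0$ alone is not enough.

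**Example 11.** Let $X=Y=\mathbb R^2$, $C=\mathbb R^2_+$, $M=[0,1]$, $\mu_0=0$, and
$$g((s,t),\mu)=(s^2+t^2,\ (1-s)^2+t^2).$$
Put $A(0)=B=[0,1]^2$, and $A(\mu)=([0,1]\times(0,1])\cup\{(1,0)\}$ for $\mu>0$. These sets are convex and dense in $A(0)$, so (i) holds. Each $g(\cdot,\mu)$ is $C$-strictly convex. Halving a positive $t$ decreases both coordinates of $g$, so $S(\mu)=\{(1,0)\}$ for $\mu>0$. Since $(0,0)\in S(0)$, the mapping $S$ is not l.s.c. at $0$.

## 5. Conclusions

Under (i)–(iv) and the solvability conditions $(E_\xi)$, the continuity theorems of [6] follow from one covering argument, one midpoint inequality, and one separation. No convexity is required away from the reference parameter. The solvability conditions cannot be omitted, and they hold automatically for vector optimization over compact feasible sets.
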